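# On moment-density estimation in biased models with an arbitrary weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density $f$ on the half-line is estimated at a point from iid observations with density $wf/W$, where the total weight $W$ is unknown. We determine the local minimax mean squared error (MSE) over Hölder classes, up to constant factors, for every weight $w$, every point, every order of smoothness and every sample size. We deduce a necessary and sufficient condition under which the moment-density estimator of Mnatsakanov and Ruymgaart, which uses $W$, can be matched without knowing $W$. For $w(y)=y^p$ and two derivatives, the usual estimator of $W$ destroys the rate $n^{-4/5}$ when $p>5/4$. A modified one retains the rate, the constant and the normal limit for all $p<5/2$. No estimator attains this rate uniformly when $p>5/2$.

## 1. Introduction and preliminaries

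In a biased sampling model the density $f$ of interest is seen only through independent observations $Y_1,\dots,Y_n$ with density

$$g(y)=\frac{w(y)f(y)}{W},\quad y\ge0,\qquad W=\int_0^\infty w(y)f(y)\,dy. \tag{1.1}$$

The weight $w$ will be known throughout. The total weight $W$ depends on $f$ and is unknown.

Let $K_\alpha$ be the gamma density with shape $\alpha$ and mean $x>0$. For $w(y)=y$, Mnatsakanov and Ruymgaart [16] obtained from moment inversion the statistic $Wn^{-1}\sum_iK_\alpha(Y_i)/w(Y_i)$. They assumed

$$f\in C^{(2)}([0,\infty)),\qquad \sup|f''|<\infty,\qquad f(x)>0. \tag{1.2}$$

Their Theorem 3.1 states that the bias is $x^2f''(x)/(2\alpha)+o(1/\alpha)$, and that for $\alpha\sim n^{2/5}$ the MSE is

$$n^{-4/5}\left[\frac{Wf(x)}{2\sqrt\pi\,x\,w(x)}+\frac{x^4\{f''(x)\}^2}{4}+o(1)\right]. \tag{1.3}$$

They justify the use of $W$ by the $\sqrt n$-consistency of the estimator $\hat W=\{n^{-1}\sum_i1/w(Y_i)\}^{-1}$ of Cox [5]. That property requires $\int f/w<\infty$, which already fails for length-biased sampling from an exponential density.

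Kernel estimators in model (1.1) were studied by Jones [11], Wu and Mao [20], Borrajo *et al.* [2] and Kakizawa [12]. Efromovich [7] found the sharp minimax constant for integrated loss, and Comte and Rebafka [4] gave adaptive procedures. To our knowledge, the available pointwise results all concern situations in which estimating $W$ is negligible.

We show that for any weight the minimax MSE at $x$, in a neighbourhood of any Hölder density $f_0$, has the order

$$\rho_n(x)^2+f_0(x)^2\,\omega_n^2 .$$

Here $\rho_n(x)$ solves a finite-dimensional extremal problem near $x$, and $\omega_n$ is computed from the intervals on which $w$ has a small integral. The constants do not depend on $w$, $f_0$, $x$ or $n$. The second term can dominate, so the behaviour of $w$ far from $x$ can change the rate at $x$. For example, with two derivatives, (1.3) can be achieved without $W$ under area bias $w(y)=y^2$, where Cox's normalization has MSE at least $cn^{-1/2}$. Under volume bias $w(y)=y^3$ the minimax rate is $n^{-3/4}$.

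The reduction of such problems to a modulus of continuity is due to Donoho and Liu [6]. What is new here is the evaluation of the two relevant moduli without any regularity of $w$. The closest results on the first term are those of Gaïffas [9] for regression with a regularly varying design, Patschkowski and Rohde [18] for small densities, and Bertin and Klutchnikoff [1] for irregular domains. The second term has an analogue in off-policy estimation without overlap, treated over Hilbert balls by Mou *et al.* [17]. Its description through gaps resembles the analysis of noiseless quadrature by Krieg and Sonnleitner [13].

The estimator is constructed in Section 2, and Section 3 contains the main theorem. In Section 4 we return to the moment-density estimator and its normal limit. Sections 5 and 6 treat particular weights.

## 2. Construction of the estimators and assumptions

Let $\beta>0$ and let $k$ be the largest integer smaller than $\beta$. For a function $u$ on $[0,\infty)$, let $\|u\|_\beta$ be the least $M$ such that $|u^{(j)}|\le M$ for $0\le j\le k$ and

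$$|u^{(k)}(y)-u^{(k)}(z)|\le M|y-z|^{\beta-k},\qquad |y-z|\le1 .$$

This norm is nondecreasing in $\beta$. Every density satisfying (1.2) has $\|f\|_2<\infty$, because its tangent line at $y$ has $L^1$-norm at most $1+\sup|f''|$ on $[y,y+1]$.

Fix $L\ge1$ and $B>1$. Our standing assumption is that $w\ge0$ is measurable and $f_0$ is a density with

$$\|f_0\|_\beta\le L,\qquad 0<W_0=\int wf_0<\infty. \tag{2.1}$$

Let $\mathcal F_\beta$ consist of the densities $f$ with $\|f\|_\beta\le BL$, $f\le Bf_0$ and $W\ge W_0/B$. Classes without an envelope are treated in Corollary 3.1. For a class $\mathcal F$ write

$$R_n(x,\mathcal F)=\inf_{\check f}\sup_{f\in\mathcal F}E\{\check f-f(x)\}^2,$$

where the infimum is over all estimators.

Put $v=w/(W_0f_0)$ where $f_0>0$, and $v=0$ elsewhere. Let $J_h(x)=[x-h,x+h]\cap[0,\infty)$. Define $\rho_n(x)$ as the supremum of $|P(x)|$ over all $h\in(0,1]$ and all polynomials $P$ of degree at most $k$ such that

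$$|P|\le\min(h^\beta,f_0)\ \text{ on }J_h(x),\qquad n\int_{J_h(x)}P^2v\le1. \tag{2.2}$$

Call an open interval $I\subset(0,\infty)$ of length $|I|\le1$ a *$t$-gap* if

$$|I|^\beta\le\inf_If_0\quad\text{and}\quad |I|^{\beta-1}\int_Iv\le t. \tag{2.3}$$

Let $r_t(y)$ be the supremum of the lengths of the $t$-gaps containing $y$, or zero if there are none. Set

$$\Phi(t)=\int_0^\infty r_t(y)^\beta\,dy,\qquad \omega_n=\inf_{t>0}\Big\{\Phi(t)+\frac1{nt}\Big\}. \tag{2.4}$$

Since $\Phi$ is nondecreasing,

$$\omega_n\ge\min\{\Phi(t),1/(nt)\}\quad\text{for every }t>0. \tag{2.5}$$

In these definitions and in the three lemmas below, $n$ may be any real number $\ge1$.

We estimate $f(x)/W$ and $1/W$ linearly and take the ratio. The corresponding functionals are $\ell_x(\delta)=\delta(x)$ and $\ell_*(\delta)=\int\delta$. For either of them put

$$\mathcal D_\beta=\{\delta:\|\delta\|_\beta\le1,\ |\delta|\le f_0\},\qquad \Omega_n(\ell)=\sup\Big\{\ell(\delta):\delta\in\mathcal D_\beta,\ n\int\delta^2v\le1\Big\}.$$

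The functions $\delta$ in this supremum will be called *admissible*. As $\int f_0^2v=1$, the function $f_0/(L\sqrt n)$ is admissible. Hence

$$\ell(f_0)/(L\sqrt n)\le\Omega_n(\ell)\le\ell(f_0). \tag{2.6}$$

The next lemma is a form of the duality in [6].

**Lemma 2.1.** *For $\ell=\ell_x$ or $\ell=\ell_*$ there is a measurable function $\psi$ such that*

$$\sup_{\delta\in\mathcal D_\beta}\Big|\int\psi w\delta-\ell(\delta)\Big|\le\Omega_n(\ell),\qquad \frac{W_0}{n}\int\psi^2wf_0\le\Omega_n(\ell)^2. \tag{2.7}$$

*This remains true if $\mathcal D_\beta$ is replaced, here and in $\Omega_n$, by any nonempty convex symmetric set of continuous functions with $|\delta|\le f_0$.*

*Proof.* Let $X$ be the span of the set, $\gamma$ its gauge, and $H=L^2(nv\,dy)$. On the diagonal of $X\times H$, the functional $(\delta,\delta)\mapsto\ell(\delta)$ is dominated by the seminorm $(\delta,u)\mapsto\Omega_n(\ell)\max\{\gamma(\delta),\|u\|_H\}$. A Hahn–Banach extension gives

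$$\ell(\delta)=\ell'(\delta)+n\int u_0\delta v,\qquad |\ell'|\le\Omega_n(\ell)\gamma,\qquad\|u_0\|_H\le\Omega_n(\ell).$$

Take $\psi=nu_0/(W_0f_0)$ where $v>0$, and $\psi=0$ elsewhere. □

Let $\varphi$ and $\psi$ be the functions given by the lemma for $\ell_x$ and $\ell_*$, respectively. Finding them is a convex problem that does not involve the data. A bar will denote a sample mean, as in $\bar\psi=n^{-1}\sum_i\psi(Y_i)$. Let $[N/D]_\tau$ be the point of $[0,\tau]$ nearest to $N/D$ if $D>0$, and zero otherwise. Our estimator is

$$\hat f(x)=[\,\bar\varphi/\bar\psi\,]_{Bf_0(x)}. \tag{2.8}$$

Considering $D\ge1/2$ and $D<1/2$ separately, we have

$$\big|[N/D]_\tau-\theta\big|\le2|N-\theta|+2\tau|D-1|,\qquad0\le\theta\le\tau. \tag{2.9}$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means that the ratio lies between two such constants. We fix a $C^\infty$ function $\chi$ with compact support in $(-1,1)$, $0\le\chi\le1$ and $\chi(0)=1$.

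## 3. The bias and MSE of $\hat f$

To evaluate $\Omega_n$ we bound a Hölder function *pointwise* from below by simpler functions. Such bounds can be integrated against any weight. The use of Helly's theorem is borrowed from work on Whitney's extension problem; see Fefferman [8].

**Lemma 3.1.** *Let $\|\delta\|_\beta\le1$ and $\delta(x)\ne0$. There is an $h\in(0,1/2)$ such that $\max_J|\delta|=2(2h)^\beta$ for $J=J_h(x)$, and:*

*(a) some polynomial $P$ of degree at most $k$ satisfies $P(x)=\delta(x)$ and $|P|\le2|\delta|$ on $J$;*

*(b) some open interval $I\subset J$ satisfies $|I|\ge ch$ and $|\delta|\ge|I|^\beta$ on $I$, where $c$ depends only on $\beta$.*

*Proof.* The continuous function $h\mapsto\max_{J_h(x)}|\delta|-2(2h)^\beta$ is positive near $0$ and negative at $1/2$. Let $h$ be one of its zeros.

Take distinct points $y_0,\dots,y_k\in J$ with Lagrange basis $l_0,\dots,l_k$. Put

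$$\Pi(z)=\prod_i(z-y_i),\qquad d(z)=\max_i|z-y_i|,$$

$$S(z)=\sum_i|l_i(z)\delta(y_i)|,\qquad\sigma=\sum_i\frac{|\delta(y_i)|}{|\Pi'(y_i)|}.$$

Consider a divided difference of $\delta$ on $k+2$ points of diameter $\Delta\le1$. By the recursion formula and the mean value theorem it equals $\{\delta^{(k)}(\xi)-\delta^{(k)}(\xi')\}/(k!\,\Delta)$ with $|\xi-\xi'|\le\Delta$. Its modulus is thus at most $\Delta^{\beta-k-1}$. Since $\beta-k-1\le0$, the interpolation error formula yields

$$|\delta(z)|\le S(z)+|\Pi(z)|\,d(z)^{\beta-k-1},\qquad z\in J, \tag{3.1}$$

where the last term is read as zero at the nodes. The right side is at most $(2h)^k\sigma+(2h)^\beta$. Taking for $z$ a maximum point of $|\delta|$ on $J$, we obtain

$$\sigma\ge(2h)^{\beta-k}. \tag{3.2}$$

Suppose that no $y_i$ equals $x$. From $l_i(x)=\Pi(x)/\{(x-y_i)\Pi'(y_i)\}$ and (3.2),

$$S(x)\ge|\Pi(x)|\,\sigma/d(x)\ge|\Pi(x)|\,d(x)^{\beta-k-1}.$$

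Hence (3.1) gives $|\delta(x)|\le2S(x)$. Under the constraints $|P(y_i)|\le2|\delta(y_i)|$, $0\le i\le k$, the value $P(x)$ ranges over $[-2S(x),2S(x)]$. It can therefore equal $\delta(x)$.

The polynomials of degree at most $k$ with $P(x)=\delta(x)$ form an affine space of dimension $k$. In it consider the closed convex sets $\{P:|P(y)|\le2|\delta(y)|\}$, $y\in J\setminus\{x\}$. We have shown that any $k+1$ of them have a nonempty intersection, and for distinct points this intersection is compact. By Helly's theorem all of them have a common point. This proves (a).

For (b), divide $J$ into $2k+1$ equal closed pieces. Let $y_0,\dots,y_k$ minimize $|\delta|$ on the first, third, ..., last piece. These points are at least $h/(2k+1)$ apart, so (3.2) gives $|\delta(y_i)|\ge ch^\beta$ for some $i$. This bound then holds on the whole piece containing $y_i$. Take for $I$ a subinterval of that piece whose length is a sufficiently small multiple of $h$. □

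**Lemma 3.2.** *With constants depending only on $\beta$,*

$$\Omega_n(\ell_x)\asymp\rho_n(x),\qquad\Omega_n(\ell_*)\asymp\omega_n .$$

*Proof.* Let $\delta$ be admissible with $\delta(x)\ne0$, and take $h$ and $P$ from Lemma 3.1. On $J_h(x)$ we have $2^{-\beta-2}|P|\le\min(h^\beta,|\delta|)$, so $2^{-\beta-2}P$ satisfies (2.2). Thus $\Omega_n(\ell_x)\le2^{\beta+2}\rho_n(x)$.

Conversely, let $h$ and $P$ satisfy (2.2). The polynomial $s\mapsto h^{-\beta}P(x+hs)$ is bounded by one on $[0,1]$, so its coefficients are bounded. Hence $cP(y)\chi((y-x)/h)$ is admissible, and $\Omega_n(\ell_x)\ge c\rho_n(x)$.

We turn to $\ell_*$. Let $\delta$ be admissible and let $A$ be a compact subset of $\{\delta\ne0\}$. Cover $A$ by finitely many intervals $J_i$ from Lemma 3.1. After passing to a minimal subcover, no point lies in more than two of them. Let $I_i\subset J_i$ be the intervals from part (b). Then

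$$\int_A|\delta|\le C\sum_i|I_i|^{\beta+1}.$$

Fix $t>0$. If $I_i$ is a $t$-gap, then $|I_i|^{\beta+1}\le\int_{I_i}r_t^\beta$. If it is not, then it violates the second condition in (2.3), because $|I_i|^\beta\le|\delta|\le f_0$ on $I_i$. In that case

$$|I_i|^{\beta+1}\le t^{-1}|I_i|^{2\beta}\int_{I_i}v\le t^{-1}\int_{I_i}\delta^2v .$$

Summing gives $\int_A|\delta|\le C\{\Phi(t)+1/(nt)\}$. As $A$ and $t$ are arbitrary, $\Omega_n(\ell_*)\le C\omega_n$. In particular $\omega_n>0$, by (2.6).

For the reverse inequality take $t=2/(n\omega_n)$, so that $\Phi(t)\ge\omega_n/2$ by (2.4). By Lindelöf's theorem, $r_t^\beta$ is the supremum of countably many functions $|I|^\beta1_I$ with $I$ a $t$-gap. Also $\Phi(t)\le\int f_0=1$. Hence some finite family of $t$-gaps satisfies $\int\max_I|I|^\beta1_I\ge\Phi(t)/2$.

Select disjoint intervals $I_i$ from this family greedily, in order of decreasing length. Each member of the family lies in the threefold enlargement of a selected interval that is at least as long. Therefore

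$$m:=\sum_i|I_i|^{\beta+1}\ge\Phi(t)/6\ge\omega_n/12 .$$

Let $z_i$ be the midpoint of $I_i$, put $\theta=\omega_n/(12m)\le1$, and define

$$\delta(y)=c\,\theta\sum_i|I_i|^\beta\chi\big(2(y-z_i)/|I_i|\big).$$

The summands have bounded norms and disjoint supports, so $\delta\in\mathcal D_\beta$ for small $c\le1$. By (2.3), $n\int\delta^2v\le\theta^2ntm=\theta/6$. Thus $\delta$ is admissible. Its integral is a positive constant times $\theta m=\omega_n/12$. □

**Theorem 3.1.** *Under the assumption (2.1), for all $x\ge0$ and $n\ge1$,*

$$c\{\rho_n(x)^2+f_0(x)^2\omega_n^2\}\le R_n(x,\mathcal F_\beta)\le\sup_{f\in\mathcal F_\beta}MSE\{\hat f(x)\}\le C\{\rho_n(x)^2+f_0(x)^2\omega_n^2\}.$$

*The constants $c$ and $C$ depend only on $\beta$, $L$ and $B$.*

*Proof.* Let $f\in\mathcal F_\beta$. Then $f/(BL)\in\mathcal D_\beta$ and $W\le BW_0$. The variable $W\bar\varphi$ has mean $\int\varphi wf$ and variance at most $Wn^{-1}\int\varphi^2wf$. So (2.7) gives

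$$|E\,W\bar\varphi-f(x)|\le BL\,\Omega_n(\ell_x),\qquad\operatorname{Var}(W\bar\varphi)\le B^2\Omega_n(\ell_x)^2 .$$

The same bounds hold for $W\bar\psi$, with $1$ and $\ell_*$ in place of $f(x)$ and $\ell_x$. The upper bound follows from Lemma 3.2 and (2.9) with $N=W\bar\varphi$ and $D=W\bar\psi$.

For the lower bound we use two base densities, so that a change at $x$ cannot be cancelled by the normalization. Put $\eta(y)=\chi(4L(y-x))$. Since $f_0\le L$, we have $\int\eta f_0\le1/2$. For $\varepsilon\in(0,1/4]$ and an admissible $\delta$ let

$$f_1=f_0\quad\text{or}\quad f_1=\frac{(1+\varepsilon\eta)f_0}{1+\varepsilon\int\eta f_0},\qquad\text{and}\qquad f_2=\frac{f_1+\varepsilon\delta}{1+\varepsilon\int\delta}. \tag{3.3}$$

In all cases $|f_i-f_0|\le C\varepsilon f_0$ and $\|f_i-f_0\|_\beta\le C\varepsilon$. We fix $\varepsilon=\varepsilon(\beta,L,B)$ so that $f_1,f_2\in\mathcal F_\beta$ and $f_1\ge f_0/2$.

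Let $g_i$, $W_i$, $P_i$ and $E_i$ be the sampled density, the total weight, the law of the sample and the expectation under $f_i$. Put $q=\delta/f_1$ on $\{f_0>0\}$. Then $|q|\le2$ and

$$E_1q(Y_1)^2\le4\int\delta^2v\le\frac4n,\qquad\frac{g_2}{g_1}=\frac{1+\varepsilon q}{1+\varepsilon E_1q(Y_1)}. \tag{3.4}$$

It follows that $\int(g_2-g_1)^2/g_1\le16\varepsilon^2/n\le1/n$, and hence

$$E_1(dP_2/dP_1)^2\le e. \tag{3.5}$$

Under (3.5), the two-point bound [19, Theorem 2.2] states that every estimator has MSE at least $c\{f_2(x)-f_1(x)\}^2$ at $f_1$ or at $f_2$. Consequently

$$\Big|\delta(x)-f_1(x)\int\delta\Big|\le CR_n(x,\mathcal F_\beta)^{1/2}$$

for both choices of $f_1$. The two values of $f_1(x)$ differ by at least $\varepsilon f_0(x)/3$. By subtraction, $f_0(x)|\int\delta|$ is at most $CR_n(x,\mathcal F_\beta)^{1/2}$, and then so is $|\delta(x)|$. Take suprema over $\delta$ and apply Lemma 3.2. □

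No envelope is needed for weights that stay away from zero at infinity. Suppose that

$$w\text{ is locally integrable},\qquad w\ge w_0>0\ \text{ on }[b,\infty). \tag{3.6}$$

Under (3.6), we compute $\rho_n$, $\Phi$ and $\omega_n$ from any fixed compactly supported $f_0$ that satisfies (2.1) and is positive on $[0,b+1]$. For $L^*>L$ and $W^*>W_0$, let $\mathcal F^*_\beta$ be the class of all densities with $\|f\|_\beta\le L^*$ and $0<W\le W^*$. In statements about this class the constants may depend on all these fixed quantities.

**Corollary 3.1.** *Under (3.6), uniformly in $x\in[0,b]$ and $n\ge1$,*

$$R_n(x,\mathcal F^*_\beta)\asymp\rho_n(x)^2+\omega_n^2 .$$

*Moreover, there is a function $\psi^*$, not depending on $L^*$ or $W^*$, such that*

$$\sup_{f\in\mathcal F_\beta^*}E(W\bar\psi^*-1)^2\le C\omega_n^2. \tag{3.7}$$

*Proof.* The lower bound holds because $\mathcal F_\beta\subset\mathcal F_\beta^*$ for $B$ close to one.

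Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=1$ on $[0,b]$ and $\zeta=0$ on $[b+1,\infty)$. Then $\zeta f/C\in\mathcal D_\beta$ for all $f\in\mathcal F^*_\beta$. Put $\psi^*=\zeta\psi+(1-\zeta)/w$, the second term being zero on $[0,b]$. By (2.7) and Lemma 3.2,

$$|E\,W\bar\psi^*-1|=\Big|\int\psi w\zeta f-\int\zeta f\Big|\le C\omega_n,\qquad\operatorname{Var}(W\bar\psi^*)\le C\omega_n^2+\frac{2W^*}{nw_0}.$$

Since $\omega_n^2\ge c/n$ by (2.6), this proves (3.7). In the same way $\varphi^*=\zeta\varphi$ satisfies $E\{W\bar\varphi^*-f(x)\}^2\le C\rho_n(x)^2$. Now apply (2.9) to $[\bar\varphi^*/\bar\psi^*]_{L^*}$. □

**Corollary 3.2.** *Assume (3.6), and let $w$ lie between two positive constants near $x\in[0,b]$. Put $s=\beta/(2\beta+1)$ and $a=\beta/(\beta+1)$. Then $R_n(x,\mathcal F_\beta^*)=O(n^{-2s})$ if and only if $\Phi(t)=O(t^a)$ as $t\to0$. Also, $\omega_n=o(n^{-s})$ if and only if $\Phi(t)=o(t^a)$.*

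*Proof.* By equivalence of norms on polynomials, (2.2) implies $|P(x)|\le\min\{h^\beta,C(nh)^{-1/2}\}$. So $\rho_n(x)=O(n^{-s})$, and it remains to compare $\omega_n$ with $\Phi$.

Let $\lambda>0$ and $t_n=n^{s-1}/\lambda$, and note that $a(1-s)=s$. By (2.4),

$$n^s\omega_n\le\lambda^{-a}\Phi(t_n)/t_n^a+\lambda .$$

This gives both "if" statements. Conversely, if $n^s\omega_n<\lambda$ for large $n$, then (2.5) gives $\Phi(t_n)\le\omega_n\le\lambda^{1+a}t_n^a$. As $\Phi$ is monotone and $t_{n+1}/t_n\to1$, we get $\limsup_{t\to0}\Phi(t)/t^a\le\lambda^{1+a}$. This gives both "only if" statements. □

The smoothness need not be known. We use Lepski's method [14] in the form given by Goldenshluger and Nemirovski [10]. A logarithmic loss is unavoidable already for $w=1$; see Brown and Low [3].

**Theorem 3.2.** *Let $n\ge3$ and $\nu=n/\log n$. Given $w$, $f_0$, $x$, $L$ and $B$, there is a single estimator whose MSE on $\mathcal F_\beta$ is at most*

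$$C(\beta,L,B)\{\rho_\nu(x)^2+f_0(x)^2\omega_\nu^2\}$$

*for every $\beta$ satisfying (2.1).*

*Proof.* We may assume $f_0(x)>0$. Let $\ell$ be $\ell_x$ or $\ell_*$, and put $\epsilon_j=2^{-j}\ell(f_0)$. Let $\mathcal B_j$ be the set of $\beta$ satisfying (2.1) for which $\Omega_\nu(\ell)\le\epsilon_j$. By (2.6), the indices $j\ge0$ with $\mathcal B_j\ne\emptyset$ form a range $0\le j\le j_1$, where $j_1\le\log_2(L\sqrt n)$.

The sets $\mathcal D_\beta$ are nested, so their union over $\mathcal B_j$ is convex. Apply Lemma 2.1 to this union, with $\nu$ in place of $n$. Let $\psi_j$ be the resulting function, set to zero where its modulus exceeds $\nu\epsilon_j/W_0$. By the second inequality of (2.7), this truncation adds at most $\epsilon_j$ to the left side of the first.

Let $f\in\mathcal F_\beta$, and let $j_0$ be the largest index with $\beta\in\mathcal B_{j_0}$. Then $\epsilon_{j_0}\le2\Omega_\nu(\ell)$. For $j\le j_0$, the variable $W\psi_j(Y_1)$ has mean within $2BL\epsilon_j$ of $\ell(f)$. Its modulus is at most $B\nu\epsilon_j$, and its second moment is at most $B^2\nu\epsilon_j^2$. By Bernstein's inequality, outside an event of probability $2(j_1+1)n^{-2}\le C/n$,

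$$|W\bar\psi_j-\ell(f)|\le8BL\epsilon_j\quad\text{for all }j\le j_0 .$$

The intervals with centres $\bar\psi_j$ and radii $8B^2L\epsilon_j/W_0$ then contain $\ell(f)/W$ for $j\le j_0$.

Intersect these intervals successively for $j=0,1,\dots,j_1$, and let $T_\ell$ be the midpoint of the last nonempty intersection. Outside the exceptional event, $T_\ell$ lies in the interval with index $j_0$. Hence $|WT_\ell-\ell(f)|\le C\Omega_\nu(\ell)$.

Use the estimator $[T_{\ell_x}/T_{\ell_*}]_{Bf_0(x)}$, and apply (2.9) and Lemma 3.2. The exceptional events contribute at most $Cf_0(x)^2/n\le Cf_0(x)^2\omega_\nu^2$. □

## 4. The asymptotic normality of the moment-density estimator

In this section $\beta=2$, the weight satisfies (3.6), and $w$ is continuous and positive at a fixed $x\in(0,b]$. Let $U=\{y:w(y)\ge w(x)/2\}$, take $\alpha\sim n^{2/5}$, and put

$$A_n=\frac1n\sum_{i:\,Y_i\in U}\frac{K_\alpha(Y_i)}{w(Y_i)},\qquad\hat f_\alpha^*(x)=WA_n .$$

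The restriction to $U$ keeps the variance finite when $w$ has zeros. For $w(y)=y$, the statistic $\hat f^*_\alpha(x)$ differs from that of [16] by a term with second moment at most $W\int_0^{x/2}K_\alpha^2f/w$, which is exponentially small in $\alpha$.

If $\omega_n=o(n^{-2/5})$, choose $\tau_n\to\infty$ with $\tau_n\omega_n=o(n^{-2/5})$. With any $\psi^*$ as in Corollary 3.1, define

$$\tilde f_\alpha(x)=[A_n/\bar\psi^*]_{\tau_n}. \tag{4.1}$$

This estimator requires neither $W$ nor a bound on $f$.

**Theorem 4.1.** *The following statements are equivalent:*

*(i) $\Phi(t)=o(t^{2/3})$ as $t\to0$;*

*(ii) there are estimators $\check f_n$ with $\sup_{f\in\mathcal F_2^*}E\{\check f_n-\hat f_\alpha^*(x)\}^2=o(n^{-4/5})$.*

*When they hold, one can take $\check f_n=\tilde f_\alpha(x)$. For every $f$ satisfying (1.2) with $W<\infty$, the MSE of $\tilde f_\alpha(x)$ is then given by (1.3), and*

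$$n^{2/5}\{\tilde f_\alpha(x)-f(x)\}\to_d\text{Normal}\Big(\frac{x^2f''(x)}2,\ \frac{Wf(x)}{2\sqrt\pi\,x\,w(x)}\Big). \tag{4.2}$$

*Proof.* Write $N=\hat f^*_\alpha(x)=n^{-1}\sum_iM_i$. Stirling's formula gives $\sup K_\alpha\le C\sqrt\alpha$. Uniformly on $\mathcal F_2^*$ we thus have $0\le M_i\le C\sqrt\alpha$ and $EM_i\le L^*$. Consequently

$$EM_i^j\le C\alpha^{(j-1)/2}\quad(1\le j\le4),\qquad E(N-EN)^4=O(n^{-8/5}). \tag{4.3}$$

Assume (i). By Corollary 3.2, $\omega_n=o(n^{-2/5})$. For $N\ge0$ and any real $D$,

$$\big|[N/D]_\tau-\min(N,\tau)\big|\le\tau|D-1| .$$

This is trivial for $D\le0$. For $D>0$, the smaller of the two terms is at least $\min(D,1/D)$ times the larger, which gives the bound. Furthermore, $(N-\tau)_+^2\le4(N-EN)^4/\tau^2$ when $\tau\ge2EN$. With $D=W\bar\psi^*$, (3.7) and (4.3) now give

$$\sup_{f\in\mathcal F^*_2}E\{\tilde f_\alpha(x)-N\}^2\le C\tau_n^2\omega_n^2+Cn^{-8/5}=o(n^{-4/5}). \tag{4.4}$$

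This proves (ii).

Let $f$ satisfy (1.2) with $W<\infty$. It belongs to $\mathcal F_2^*$ for some $L^*$ and $W^*$. The mass of $K_\alpha$ outside $U$ is exponentially small, so the expansion of $\int K_\alpha f$ in [16, Theorem 3.1] gives

$$EN-f(x)=\frac{x^2f''(x)}{2\alpha}+o(1/\alpha).$$

Next, $K_\alpha^2/\int K_\alpha^2$ is a gamma density concentrating at $x$, and $\int K_\alpha^2\sim\sqrt\alpha/(2\sqrt\pi\,x)$. The function $1_Uf/w$ is bounded, and it is continuous at $x$. Hence

$$EM_i^2=W\int_UK_\alpha^2\,\frac fw\sim\frac{\sqrt\alpha\,Wf(x)}{2\sqrt\pi\,x\,w(x)} .$$

By (4.3), the Lyapunov ratio of order four is $O(\sqrt\alpha/n)$. Thus (1.3) and (4.2) hold for $N$, and by (4.4) they hold for $\tilde f_\alpha(x)$.

Finally assume (ii). In (3.3) take $f_1=f_0$, an admissible $\delta$ with $\int\delta\ge c\omega_n$, and a fixed $\varepsilon$ so small that $f_2\in\mathcal F_2^*$. By (3.5), events whose $P_1$-probability tends to zero also have $P_2$-probability tending to zero. Under $P_2$ we therefore have simultaneously

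$$\check f_n-W_1A_n=o_P(n^{-2/5}),\qquad\check f_n-W_2A_n=o_P(n^{-2/5}),\qquad W_1A_n\to_Pf_0(x)>0 .$$

It follows that $W_2/W_1-1=o(n^{-2/5})$. On the other hand,

$$\frac{W_2}{W_1}=\frac{1+\varepsilon E_1q(Y_1)}{1+\varepsilon\int\delta},$$

and $|E_1q(Y_1)|\le2n^{-1/2}$ by (3.4). Hence $\int\delta=o(n^{-2/5})$, so $\omega_n=o(n^{-2/5})$. Corollary 3.2 gives (i). □

## 5. An application to size-biased sampling

Let $w(y)=y^p$ with $p>0$, and take $b=1$ in (3.6). The values $p=1,2,3$ correspond to sampling in proportion to length, area and volume.

**Theorem 5.1.** *For $n\ge2$,*

$$\omega_n^2\asymp\begin{cases}n^{-1},&p<1,\\ n^{-1}\log n,&p=1,\\ n^{-(2\beta+2)/(2\beta+p+1)},&p>1.\end{cases} \tag{5.1}$$

*Uniformly in $x\in[0,1]$,*

$$R_n(x,\mathcal F_\beta^*)\asymp\min\Big\{(nx^p)^{-\frac{2\beta}{2\beta+1}},\ n^{-\frac{2\beta}{2\beta+p+1}}\Big\}+n^{-\frac{2\beta+2}{2\beta+p+1}}. \tag{5.2}$$

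*In particular, at a fixed $x>0$ the minimax rate is $n^{-2\beta/(2\beta+1)}$ if and only if $p\le2+1/\beta$.*

*Proof.* On $[0,2]$ we have $f_0\asymp1$ and $v\asymp w$. An interval $I$ of length $r$ containing $y$ satisfies $\int_Iw\asymp r(y+r)^p$. For small $t$ it follows that

$$r_t(y)^\beta\asymp\min\{ty^{-p},\ t^{\beta/(\beta+p)}\},\qquad0<y\le1 .$$

For $y>1$ we have $r_t(y)^\beta\le Ct$, and $r_t$ vanishes outside the support of $f_0$. Thus $\Phi(t)$ has the order $t$, $t\log(1/t)$ or $t^{(\beta+1)/(\beta+p)}$ in the three cases. Now (2.4) and (2.5) give (5.1).

Equivalence of norms on polynomials gives $\int_{J_h(x)}P^2w\asymp h(x+h)^p\max_{J_h(x)}P^2$. Hence

$$\rho_n(x)^2\asymp\sup_{0<h\le1}\min\Big\{h^{2\beta},\frac1{nh(x+h)^p}\Big\},$$

which has the order of the first term in (5.2). For $p\le1$ this term dominates both $\omega_n^2$ and the last term in (5.2). So Corollary 3.1 gives (5.2) in all cases. For a fixed $x>1$ the same argument applies with $b=x$. The final statement follows by comparing exponents. □

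For these weights an optimal $\psi^*$ can be written down. Let $Q$ be the polynomial of degree at most $k$ that solves the moment equations

$$\int_0^1Q(u)\,u^{p+j}\,du=\frac1{j+1},\qquad j=0,\dots,k .$$

The matrix of this system is a nonsingular Gram matrix. With $s_n=n^{-1/(2\beta+p+1)}$ put

$$\psi^*(y)=s_n^{-p}Q(y/s_n)\ \text{ for }y\le s_n,\qquad\psi^*(y)=y^{-p}\ \text{ for }y>s_n. \tag{5.3}$$

The small observations in Cox's formula are thus replaced by a combination of their first $k+1$ empirical moments. Ma and Wang [15] use a related polynomial correction for trimmed inverse probability weights.

The function $\psi^*w-1$ is bounded, is supported in $[0,s_n]$, and is orthogonal to polynomials of degree at most $k$. By Taylor's formula, $|E\,W\bar\psi^*-1|\le Cs_n^{\beta+1}$. Also,

$$\operatorname{Var}(W\bar\psi^*)\le\frac Cn\Big(s_n^{1-p}+\int_{s_n}^1y^{-p}\,dy+1\Big).$$

Comparison with (5.1) shows that (5.3) satisfies (3.7). For $\beta=2$ one finds

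$$Q(u)=\tfrac12(p+2)\{(p+1)^2-p(p+3)u\}.$$

**Corollary 5.1.** *Let $\beta=2$ and fix $x>0$.*

*(a) If $p<5/2$, the estimator given by (4.1) and (5.3) with $\tau_n=\log n$ satisfies (1.3) and (4.2) for every $f$ obeying (1.2) with $W<\infty$.*

*(b) If $p=5/2$, then $R_n(x,\mathcal F_2^*)\asymp n^{-4/5}$, but statement (ii) of Theorem 4.1 fails. If $p>5/2$, then $R_n(x,\mathcal F_2^*)\asymp n^{-6/(5+p)}$.*

*(c) If $f$ obeys (1.2), $W<\infty$ and $f(0)>0$, then Cox's normalization gives $MSE\{\hat WA_n\}\ge cn^{-1/p}$ for large $n$. It therefore loses the rate $n^{-4/5}$ when $p>5/4$.*

*Proof.* Parts (a) and (b) follow from Theorems 4.1 and 5.1 and Corollary 3.2.

For (c), put $y_n=\{W/(4n)\}^{1/p}$ and $\pi_n=P(Y_1\le y_n)\asymp n^{-1-1/p}$. The event that exactly one observation is at most $y_n$ has probability of order $n^{-1/p}$. On this event $\hat W\le W/4$.

For large $n$ the small observation lies outside $U$. The conditional mean of $WA_n$ given the event is therefore at most $E(WA_n)/(1-\pi_n)$, which tends to $f(x)$. By Markov's inequality, $WA_n\le2f(x)$ with conditional probability at least $1/3$. In that case $\hat WA_n\le f(x)/2$, which proves the bound. □

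## 6. Further examples

*Length bias in the right tail.* Let $w(y)=y$ and $f_0(y)=e^{-y}$. For $x\ge2$, both functions vary by a bounded factor on $J_1(x)$, so (2.2) gives

$$\rho_n(x)\asymp\min\big\{e^{-x},\ (nxe^x)^{-\beta/(2\beta+1)}\big\}.$$

The calculation in Theorem 5.1, together with $r_t(y)^\beta\le Cte^{-y}$ for $y>1$, gives $\omega_n^2\asymp n^{-1}\log n$. Hence $e^{-x}\omega_n\le C\rho_n(x)$. By Theorem 3.1, $R_n(x,\mathcal F_\beta)\asymp\rho_n(x)^2$ uniformly in $x\ge2$.

*A decaying weight.* Let $f_0(y)=e^{-y}$ and $w(y)=e^{-\lambda y}$ with $\lambda>1$. Then $r_t(y)^\beta\asymp e^{-y}\min(1,te^{\lambda y})$, so $\Phi(t)\asymp t^{1/\lambda}$ for small $t$. At a fixed point $x$,

$$R_n(x,\mathcal F_\beta)\asymp n^{-2\beta/(2\beta+1)}+n^{-2/(1+\lambda)} .$$

In contrast with (5.2), the cost of the unknown total weight does not decrease as the smoothness grows.

*A weight with uncountably many zeros.* Let $w(y)=\operatorname{dist}(y,Z)^p$, where $Z$ is the middle-thirds Cantor set. Put $\kappa=\log2/\log3$ and assume $p>1-\kappa$. Every interval of length $r\le1$ contains a subinterval of length $cr$ at distance at least $cr$ from $Z$. The formula for $r_t$ in the proof of Theorem 5.1 therefore holds with $\operatorname{dist}(y,Z)$ in place of $y$. The $u$-neighbourhood of $Z$ has measure of order $u^{1-\kappa}$, so $\Phi(t)\asymp t^{(\beta+1-\kappa)/(\beta+p)}$. At a fixed $x\notin Z$,

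$$R_n(x,\mathcal F^*_\beta)\asymp n^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2(\beta+1-\kappa)}{2\beta+p+1-\kappa}} .$$

For $\beta=2$, the equivalent conditions of Theorem 4.1 hold exactly when $p<(5-3\kappa)/2$.

## References

[1] Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

[2] Borrajo, M. I., González-Manteiga, W. and Martínez-Miranda, M. D. (2017). Bandwidth selection for kernel density estimation with length-biased data. *J. Nonparametr. Stat.* **29**, 636–668.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[4] Comte, F. and Rebafka, T. (2016). Nonparametric weighted estimators for biased data. *J. Statist. Plann. Inference* **174**, 104–128.

[5] Cox, D. R. (1969). Some sampling problems in technology. In *New Developments in Survey Sampling*, 506–527. Wiley, New York.

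[6] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19**, 633–701.

[7] Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32**, 1137–1161.

[8] Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* **161**, 509–577.

[9] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**, 1–27.

[10] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

[11] Jones, M. C. (1991). Kernel density estimation for length biased data. *Biometrika* **78**, 511–519.

[12] Kakizawa, Y. (2024). Asymmetric kernel density estimation for biased data. *J. Korean Statist. Soc.* **53**.

[13] Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* **44**.

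[14] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

[15] Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* **115**, 1851–1860.

[16] Mnatsakanov, R. M. and Ruymgaart, F. H. (2006). On moment-density estimation in some biased models. *IMS Lecture Notes Monogr. Ser.* **49**, 322–333.

[17] Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

[18] Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44**, 255–287.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[20] Wu, C. O. and Mao, A. Q. (1996). Minimax kernels for density estimation with biased data. *Ann. Inst. Statist. Math.* **48**, 451–467.
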